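# The Value of Relaxing Error Control in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-confidence best arm identification (BAI) requires one error bound to hold on all instances at once. Cho and Kallus (2026) instead control the error on each instance separately as a burn-in time grows, and match the Gaussian sample complexity with nonparametric outcomes and contexts. We ask how much such a relaxation can gain. Because its nominal level no longer constrains the error, we compare expected sample size with the error probability that an algorithm actually incurs. For unit-variance Gaussian arms, we characterize exactly which trade-offs can be achieved on all instances simultaneously. The Garivier–Kaufmann complexity can be beaten on every instance, for every number $K$ of arms. The best uniform gain is a factor of $4$ for two arms and $1+\Theta(K^{-(\sqrt3-1)/2})$ in general. For bounded outcomes with unknown bounds and arbitrary contexts, we give an algorithm that, under weak signals, improves on the semiparametric complexity of Cho and Kallus by any factor below $(1+1/\sqrt{K-1})^2$. It requires no convergence assumptions on nuisance estimates.

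## 1 Introduction

An experimenter comparing several treatments cares about how long the experiment runs and how often it selects the wrong treatment. Fixed-confidence BAI relates these quantities under a strong requirement: the error must be at most $\alpha$ on every instance, including those that are nearly tied. As $\alpha\to0$, this costs $\Gamma\log(1/\alpha)$ samples, where $\Gamma$ is the characteristic time of Garivier and Kaufmann (2016). How much of this cost comes from the requirement itself? How should an experimenter who is willing to drop it sample and stop?

Cho and Kallus (2026) propose to drop it. They ask for error control on each fixed instance as a minimum sample size grows. Their algorithm handles nonparametric outcomes and contexts, and stops within about $\Gamma\log(1/\alpha)$ samples for a semiparametric version of $\Gamma$. However, their formulation cannot tell whether $\Gamma$ is the right answer. As we explain in Section 2.2, a trivial procedure meets their definition with $o(\log(1/\alpha))$ samples.

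In this work, we keep their instance-by-instance viewpoint and replace the nominal level with the *realized* error probability. We find that $\Gamma$ is never optimal: a single procedure does strictly better on every Gaussian instance, by a factor above two when there are at most five arms. We also find that the advantage vanishes as the number of arms grows, and we determine the exact order at which it does so.

**Contributions.** We provide (i) a characterization of the achievable trade-offs, (ii) a nonparametric algorithm that beats $\Gamma$, and (iii) matching bounds on the largest possible gain.

- *Achievable Trade-offs:* For Gaussian arms, a profile of sample complexities is achievable if and only if a nonlinear eigenvalue inequality has a positive solution (Theorem 1). Fixed confidence corresponds to the constant solution.
- *Sample Complexity Gains with Contexts:* Under weak signals, our algorithm gains a factor arbitrarily close to $(1+1/\sqrt{K-1})^2$ over the semiparametric complexity (Theorem 2). At equal error exponents, this saves about 75%, 60% and 56% of the samples for two, four and five arms.
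- *Limits of the Relaxation:* The best uniform gain for Gaussian arms is $1+\Theta(K^{-\beta})$, where $\beta=(\sqrt3-1)/2\approx0.366$ (Theorem 3). The converse assumes only consistency and extends to the nonparametric model (Theorem 4).

**Outline.** Section 2 defines the models and the criterion. Section 3 gives the characterization, Section 4 the nonparametric algorithm, and Section 5 the optimal gain. Section 6 concludes. Full proofs are in the appendix.

### 1.1 Related Works

**Best Arm Identification.** The bounds of Kaufmann et al. (2016) and Garivier and Kaufmann (2016) rely on a change of measure combined with uniform correctness. Balsubramani (2026) records such inequalities at an algorithm's own error rates. For a deterministic horizon, our criterion is the usual inverse error exponent of fixed-budget BAI. There, a worst-case loss of order $\log K$ relative to $\Gamma$ is unavoidable (Carpentier and Locatelli, 2016; Degenne, 2023). Our comparison with $\Gamma$ follows the minimax rates and difficulty ratios of Komiyama et al. (2022) and Degenne (2023), whose one-shot game is the closest antecedent of Theorem 1. Komiyama et al. (2025) attain the value of that game within a factor of two. In our setting, the horizon also depends on the instance, and the converse must follow long chains of alternatives.

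**Sequential Testing and Variable-Length Coding.** Plots of realized error against expected sample size are a standard empirical tool in ranking and selection (Branke et al., 2007). The factor of four for two Gaussian arms is classical in substance, since symmetric sequential probability ratio tests can be run without knowing the size of the gap (Girshick, 1946; Wald, 1947). Tchamkerten and Telatar (2006) study an analogous criterion for coding over an unknown channel. We borrow the confirm-or-restart structure of Yamamoto and Itoh (1979), and our confirmation lengths resemble the power boundaries of Wang and Tsiatis (1987). For $K\ge3$, we know of no earlier procedure that beats $\Gamma$ everywhere, and no earlier proof that the possible gain vanishes with $K$.

**Asymptotic Anytime-Valid Inference.** Cho and Kallus (2026) build on the asymptotic confidence sequences of Waudby-Smith et al. (2024) and Bibaut et al. (2022). Waudby-Smith et al. (2023) give distribution-uniform versions. These results control the error up to an additive $o(1)$ term, so they do not determine its exponent. We use the model of Cho and Kallus and, like them, the doubly robust scores of Robins et al. (1994).

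## 2 Problem Formulation

### 2.1 Modeling Assumptions

At each time, the learner observes an independent context $X\sim P_X$ in a standard Borel space $\mathcal X$, selects an arm $A\in[K]$ with $K\ge2$, and observes $Y\sim P_{Y|A,X}$. Let $g(x,a)$ and $v(x,a)$ be the conditional mean and variance of $Y$, and let $\mu_a=\mathbb E[g(X,a)]$.

**Assumption 1 (Unique Best Arm).** One arm $a^*$ has the largest mean.

**Assumption 2 (Nondegenerate Noise).** For all $a$, $\mathbb E[v(X,a)]\ge v_0>0$.

**Assumption 3 (Bounded Outcomes).** The outcomes satisfy $|Y|\le B$.

Let $\mathcal P(B,v_0)$ be the set of such instances and $\mathcal P$ the union over all $B$ and $v_0$. The learner knows neither constant. We also study the *Gaussian model* $\Theta$. It has no contexts, its arms are $N(\mu_a,1)$, and $\mu$ is any vector with a unique largest coordinate. In both models, $\Delta_b=\mu_{a^*}-\mu_b$ and $\Delta_{\min}=\min_{b\ne a^*}\Delta_b$.

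A policy $\pi(x,\cdot)$ assigns positive probabilities to the arms. The efficient variance for $\mu_a-\mu_b$ under $\pi$ is

$$V_{ab}(\pi)=\operatorname{Var}\big(g(X,a)-g(X,b)\big)+\mathbb E\left[\frac{v(X,a)}{\pi(X,a)}+\frac{v(X,b)}{\pi(X,b)}\right].$$

Our benchmark is

$$\Gamma(P)=\inf_\pi\max_{b\ne a^*}\frac{2V_{a^*b}(\pi)}{\Delta_b^2}.$$

On $\Theta$, this is the characteristic time of Garivier and Kaufmann (2016). On $\mathcal P$, it is the optimized bound of Cho and Kallus (2026) with consistent nuisance estimates. Indeed, their maximal signal-to-noise ratio for arm $a$ is the Mahalanobis distance from $\mu$ to the cone where $a$ is best. The union of these cones over $a\neq a^*$ is the union of the half-spaces where some $b\ne a^*$ is at least as good as $a^*$.

### 2.2 Best Arm Identification

We consider sequences of possibly randomized algorithms indexed by $n$, which plays the role of the burn-in time. Algorithm $n$ stops at an almost surely finite time $\tau_n$ and returns $\hat a_n$. We write $\mathrm{err}_n(P)=P(\hat a_n\ne a^*)$.

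Cho and Kallus call a sequence asymptotically $\alpha$-correct if $\limsup_n\mathrm{err}_n(P)\le\alpha$ for each $P$. They measure sample complexity by $\mathbb E[\tau_n]/\log(1/\alpha)$, where $n\to\infty$ and $n=o(\log(1/\alpha))$. Consider sampling uniformly $n$ times and returning the empirical best arm. This is asymptotically $\alpha$-correct for every $\alpha$, and its sample complexity in this sense is zero. We therefore normalize by the error that is incurred.

**Definition 1 (Realized Complexity).** A sequence is *consistent* on a model if $\mathrm{err}_n(P)\to0$ for every $P$ in it. Its *realized complexity* is

$$R(P)=\limsup_{n\to\infty}\frac{\mathbb E_P[\tau_n]}{\log(1/\mathrm{err}_n(P))},$$

where the ratio is infinite whenever the numerator is.

Consistency is asymptotic $\alpha$-correctness for all $\alpha$ at once. One might expect optimal fixed-confidence methods, which are conservative in practice, to satisfy $R<\Gamma$ already. Lemma 1 shows that they do not.

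**Lemma 1 (Realized Complexity of Fixed-Confidence Methods).** *Let $\alpha_n\to0$. Suppose that $\mathrm{err}_n(\lambda)\le\alpha_n$ and $\mathbb E_\lambda[\tau_n]/\log(1/\alpha_n)\to\Gamma(\lambda)$ for every $\lambda\in\Theta$. Then $R(\mu)=\Gamma(\mu)$ for every $\mu$ with distinct coordinates.*

## 3 Exploration with Instance-Dependent Errors

Without a uniform constraint, an algorithm may aim for error $e^{-n\psi(\mu)}$ on instance $\mu$, for a function $\psi$ of its choosing. We now determine what this costs in the Gaussian model.

For $N\in[0,\infty)^K$, write $|N|=\sum_aN_a$ and $\|x\|_N^2=\sum_aN_ax_a^2$. Let $\mathrm{Alt}(\lambda)$ be the set of instances in $\Theta$ whose best arm differs from that of $\lambda$. For $\psi:\Theta\to(0,\infty)$, define

$$(\mathcal T\psi)(\lambda)=\inf\left\{|N|:\ \tfrac12\|\lambda-\mu\|_N^2\ge\psi(\mu)\ \text{ for all }\mu\in\mathrm{Alt}(\lambda)\right\}.$$

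For the constant function, $\mathcal T1=\Gamma$.

**Theorem 1 (Achievable Complexities).** *Let $C:\Theta\to(0,\infty)$ be any function. There is a consistent sequence with $R\le C$ on $\Theta$ if and only if there is a function $\psi:\Theta\to(0,\infty)$ such that*

$$(\mathcal T\psi)(\lambda)\le C(\lambda)\,\psi(\lambda)\qquad\text{for all }\lambda\in\Theta.$$

The function $\psi$ appears on both sides. Raising it at one instance improves the error there, but forces more sampling at the instances for which that one is an alternative.

**Remark 1 (No Pointwise Lower Bound).** Let $\psi=1$ where arm 1 is best and $\psi=\eta<1$ elsewhere. Theorem 1 gives $R\le\eta\Gamma$ on the first set and $R\le\Gamma/\eta$ on the second. Thus the complexity of any one instance can be made arbitrarily small. We therefore study gains that hold on all instances simultaneously.

## 4 Optimized Sampling and Stopping with Contexts

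### 4.1 Choosing the Error Exponent

We let the error exponent be a small power of the signal-to-noise ratio of the hardest pair. By the Cauchy–Schwarz inequality, the smallest variance for a pair is

$$W_{ab}=\inf_\pi V_{ab}(\pi)=\operatorname{Var}\big(g(X,a)-g(X,b)\big)+\mathbb E\Big[\big(\sqrt{v(X,a)}+\sqrt{v(X,b)}\big)^2\Big].$$

Set $\omega_b=\Delta_b^2/(2W_{a^*b})$ and $\omega=\min_{b\ne a^*}\omega_b$, so that $\Gamma\ge1/\omega$. Define

$$\gamma=\frac1{1+\sqrt{K-1}},\qquad k_\gamma=\gamma^{-2\gamma}(1-\gamma)^{-2(1-\gamma)},\qquad G_K=\Big(1+\frac1{\sqrt{K-1}}\Big)^2.$$

We aim for error $\exp(-n\omega^\gamma)$ using $n\ell(\pi)$ samples, where

$$\ell(\pi)=\frac1{k_\gamma}\max_{b\ne a^*}\frac{2V_{a^*b}(\pi)}{\Delta_b^2}\,\omega_b^\gamma.$$

**Lemma 2 (Cost of the Target Exponent).** *For every instance in $\mathcal P$ or $\Theta$:*

*(i) For every policy $\pi$, every $b\ne a^*$ and every $x>0$,*

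$$\ell(\pi)\,\frac{(\Delta_b+x)^2}{2V_{a^*b}(\pi)}\ge\Big(\frac{x^2}{2W_{a^*b}}\Big)^\gamma.$$

*(ii) $\inf_\pi\ell(\pi)\le\omega^\gamma\,\Gamma/G_K$.*

Part (i) says that $n\ell(\pi)$ samples rule out an alternative in which $b$ leads by $x$, at the exponent that alternative requires. Part (ii) bounds the cost. Its proof mixes the fixed-confidence policy, with weight $1-\gamma$, and the $K-1$ pairwise Neyman policies, with total weight $\gamma$.

### 4.2 Algorithm and Theoretical Guarantees

Fix nested finite partitions $\mathcal Q_n$ of $\mathcal X$ that generate its $\sigma$-field and have at most $\sqrt n$ cells. For $s\in(0,1)$, let $\Pi_s$ be the set of policies bounded below by $s/K$.

> **Algorithm 1 (Plan and Confirm).** Inputs: burn-in time $n$ and exploration rate $s$. Repeat the following round on fresh data until an arm is accepted. If $n^2$ rounds fail, return arm 1.
>
> 1. *Burn-in.* Collect $n$ observations with uniformly random arms, and set $\hat\mu_a=\frac Kn\sum_i\mathbf 1[A_i=a]Y_i$. On each cell of $\mathcal Q_n$, compute the frequency $\hat p$ and each arm's empirical mean $\hat g$ and empirical variance $\hat v$. Use zero for an arm not observed in the cell.
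> 2. *Plan.* Let $\hat a=\arg\max_a\hat\mu_a$ and $\hat\Delta_b=\hat\mu_{\hat a}-\hat\mu_b$. Define $\hat V,\hat W,\hat\ell$ by substituting $\hat p,\hat g,\hat v,\hat a,\hat\Delta$. Let $\hat\pi$ minimize $\hat\ell$ over the policies in $\Pi_s$ that are constant on cells. Abandon the round if $\hat a$ is tied, some $\hat W_{\hat ab}$ is zero, or $\hat\ell(\hat\pi)>n$.
> 3. *Confirm.* Collect $n_1=\lceil n\hat\ell(\hat\pi)\rceil$ observations under $\hat\pi$. Let $\bar\phi_a$ be the average of the scores
> $$\phi_a=\hat g(X,a)+\frac{\mathbf 1[A=a]\,(Y-\hat g(X,a))}{\hat\pi(X,a)}.$$
> 4. *Decide.* Accept $\hat a$ if $\bar\phi_{\hat a}-\bar\phi_b\ge(1-n^{-1/4})\hat\Delta_b$ for all $b\ne\hat a$.

The planning step is a finite-dimensional convex program.

**Theorem 2 (Sample Complexity under Weak Signals).** *Fix $s\in(0,1)$. Algorithm 1 is consistent on $\mathcal P$ and has $R(P)<\infty$ for every $P\in\mathcal P$. Moreover, for all $B,v_0>0$,*

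$$\lim_{\delta\to0}\ \sup_{P\in\mathcal P(B,v_0):\ \Delta_{\min}\le\delta}\ \frac{R(P)}{\Gamma(P)}\le\frac1{(1-s)\,G_K}.\tag{1}$$

In particular, for small $s$ there is a $\delta>0$ such that $R(P)<\Gamma(P)$ at every fixed $P\in\mathcal P(B,v_0)$ with $\Delta_{\min}\le\delta$. Only the smallest gap must be small, and $g$ and $v$ need only be measurable.

**Remark 2 (Some Restriction Is Necessary).** No consistent sequence has $R/\Gamma$ bounded on all of $\mathcal P$, even for $K=2$. Take two $\pm1$-valued arms that equal $+1$ with probabilities $1-q$ and $q$, and the instance with the arms exchanged. Both have $\Gamma=O(q)$ as $q\to0$. Applying Lemma 3 of the appendix in both directions shows that one of them has $R\ge1/\log(1/q)$. Hence nonparametric BAI can be arbitrarily harder than Gaussian BAI with the same variances, once realized errors are compared.

## 5 The Value of the Relaxation

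Define the best uniform gain in the Gaussian model by

$$c_K=\sup\big\{c>0:\ \text{some consistent sequence has }R\le\Gamma/c\text{ on all of }\Theta\big\}.$$

**Theorem 3 (Optimal Uniform Gain).** *Let $\beta=(\sqrt3-1)/2$. For every $K\ge2$:*

*(i) $G_K\le c_K\le4$. In particular, $c_2=4$.*

*(ii) There is a universal constant $C_0$ such that*

$$1+\tfrac1{800}K^{-\beta}\ \le\ c_K\ \le\ 1+C_0K^{-\beta}.$$

Together with Lemma 1, the lower bounds show that every asymptotically optimal fixed-confidence method is dominated in realized complexity on the instances with distinct means. The upper bound shows that the Garivier–Kaufmann complexity remains the right benchmark for many arms, even with no constraint beyond consistency.

*Proof Sketch of Theorem 3.* Theorem 1 turns the problem into a repeated game in which each alternative becomes the next true instance. Suppose that an arm using a share $h$ of the budget is raised just past the best arm, overshooting by a fraction $r$ of its gap. The overshoot gives the learner a relative advantage of order $r$. It also creates a leading pair with budget share about $h/r^2$, which the opponent must later handle.

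Suppose that handling a share $h$ concedes an advantage $h^\beta$. Arms must be selected with probability proportional to their shares, so the new pair concedes about $(h/r^2)^{1+\beta}$. Self-consistency requires

$$h^\beta\asymp\min_r\big\{r+(h/r^2)^{1+\beta}\big\}\asymp h^{(1+\beta)/(3+2\beta)}.$$

This gives $2\beta(1+\beta)=1$, and taking $h=1/K$ gives the rate. The full proof constructs an explicit $\psi$ for the learner and an explicit Markov chain of instances for the opponent. ∎

The upper bounds also apply in the model of Cho and Kallus.

**Theorem 4 (Converse for Bounded Outcomes).** *For any sequence that is consistent on $\mathcal P$, the left side of (1) with $B=1$ and $v_0=1/2$ is at least $1/c_K$.*

Thus the best weak-signal gain in the nonparametric contextual model is exactly $4$ for two arms. In general, it lies between $G_K$ and $1+C_0K^{-\beta}$.

## 6 Conclusion and Future Directions

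Dropping uniform error control improves the trade-off between sample size and error on every Gaussian instance, and on every weak-signal contextual instance. The improvement is large for a few arms and vanishes for many. Several questions remain open.

- **Sharp Order with Contexts:** Our bounds match in order for equal-variance Gaussian arms. In the full nonparametric model, a gap remains between $K^{-1/2}$ and $K^{-\beta}$.
- **Exact Constants:** We do not know $c_K$ for any $K\ge3$. The constants in Theorem 3(ii) are not optimized, so part (i) is more informative for moderate $K$.
- **Finite Samples:** Our results concern first-order exponents, and we report no simulations.

Finally, the gain has a price. The error of Algorithm 1 varies with the instance and is largest near ties. An experimenter who needs one prescribed error level on all instances remains subject to the fixed-confidence lower bound.

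# Appendix

## A.1 Notation

- $L_n(P)=\log(1/\mathrm{err}_n(P))$.
- $N^n(P)$ is the vector of expected arm counts of algorithm $n$ under $P$.
- For $\lambda\in\Theta$, $T(\lambda)=\Gamma(\lambda)/2$ and $H(\lambda)=\sum_{b\ne a^*}\Delta_b^{-2}$.
- The exponent $\beta$ satisfies $2\beta(1+\beta)=1$, or equivalently $(1-2\beta)(1+\beta)=\beta$.

## A.2 Proofs

### A.2.1 Preliminary Lemmas

**Lemma 3 (Change of Measure).** *Let $P$ and $Q$ be context-free instances with mutually absolutely continuous arms and different best arms. Then*

$$\sum_aN^n_a(P)\,\mathrm{KL}(P_a,Q_a)\ge(1-\mathrm{err}_n(P))\,L_n(Q)-\log2.$$

*Proof.* By Lemma 1 of Kaufmann et al. (2016), the left side is at least the binary divergence $\mathrm{kl}(P(F),Q(F))$ for any event $F$ determined at the stopping time. Take $F=\{\hat a_n=a^*(P)\}$, and use $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ and $Q(F)\le\mathrm{err}_n(Q)$. ∎

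**Lemma 4 (Restarts).** *Run independent copies of a round until one accepts an arm, returning arm 1 after $n^2$ failures. Suppose that, under $P$, a round has expected length at most $(l+o(1))n$, accepts with probability $p_n\to1$, and accepts a wrong arm with probability $w_n\le e^{-(\rho-o(1))n}$, where $\rho>0$. Then $\mathrm{err}_n(P)\to0$ and $R(P)\le l/\rho$.*

*Proof.* Round $i$ is reached with probability $(1-p_n)^{i-1}$, independently of its own data. Summing over $i$ gives $\mathbb E[\tau_n]\le(l+o(1))n/p_n$ and $\mathrm{err}_n\le w_n/p_n+(1-p_n)^{n^2}$. ∎

The first part of the next lemma is the known description of the Gaussian oracle allocation (Glynn and Juneja, 2004; Garivier and Kaufmann, 2016).

**Lemma 5 (Oracle Allocation).** *Let $\lambda\in\Theta$ have best arm 1. The problem*

$$T(\lambda)=\min\{|N|:\ 1/N_1+1/N_b\le\Delta_b^2\ \text{ for all }b\ne1\}$$

*has a unique solution $N^*$. Put $m_b=(N_1^*\lambda_1+N_b^*\lambda_b)/(N_1^*+N_b^*)$ and $d_b=m_b-\lambda_b$. Then, for $b\ne1$:*

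*(a) $1/N_1^*+1/N_b^*=\Delta_b^2$ and $(N_1^*)^2=\sum_{b\ne1}(N_b^*)^2$.*

*(b) $\Delta_b^{-2}\le N_b^*\le2\Delta_b^{-2}$, $\ N_1^*\ge2\Delta_{\min}^{-2}$, and $\max(H,4\Delta_{\min}^{-2})\le T\le4H$.*

*(c) $\lambda_1-\Delta_{\min}/2\le m_b<\lambda_1$, and hence $d_b\ge\Delta_b/2$.*

*(d) $\sum_{b\ne1}(\lambda_1-m_b)^2/d_b^2=1$ and $\sum_{b\ne1}d_b^{-2}=T$.*

*Proof.* All constraints are tight at an optimum, since otherwise some $N_b$ could be lowered. The objective is then $N_1+\sum_b(\Delta_b^2-1/N_1)^{-1}$. It is strictly convex on $(\Delta_{\min}^{-2},\infty)$ and diverges at both ends. Setting its derivative to zero gives (a).

By (a), $N_b^*\le N_1^*\le\sum_{b\neq 1}N_b^*$. Together with $N_1^*+N_b^*\ge4/\Delta_b^2$, this gives (b). Also by (a), $\lambda_1-m_b=1/(N_1^*\Delta_b)$ and $d_b=1/(N_b^*\Delta_b)$. These identities give (c) and the first part of (d). Finally, $\sum_bd_b^{-2}=\sum_b(N_b^*)^2(1/N_1^*+1/N_b^*)=T$. ∎

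**Lemma 6 (Accuracy of the Burn-in).** *Let $F_\epsilon$ be the event that, for all $a\ne b$ and all $\pi\in\Pi_s$ constant on cells,*

$$|\hat\mu_a-\mu_a|\le\epsilon,\qquad|\hat W_{ab}-W_{ab}|\le\epsilon,\qquad|\hat V_{ab}(\pi)-V_{ab}(\pi)|\le\epsilon,$$

*and the variance of $\phi_a-\phi_b$ under $\pi$, given the burn-in data, is at most $\hat V_{ab}(\pi)+\epsilon$. There is $c_\epsilon>0$, depending only on $(\epsilon,B,K,s)$, such that every $P\in\mathcal P(B,v_0)$ satisfies $P(F_\epsilon^c)\le e^{-c_\epsilon n}$ for all $n$ beyond a threshold that may depend on $P$.*

*Proof.* Hoeffding's inequality handles $\hat\mu$. For $j\in\{0,1,2\}$ and a cell $Q$, let

$$\hat Z_j(Q,a)=\frac Kn\sum_i\mathbf 1[X_i\in Q,A_i=a]\,Y_i^j,$$

and let $Z_j(Q,a)$ be its mean. The sum $\sum_Q|\hat Z_j-Z_j|$ is a maximum, over at most $2^{\sqrt n}$ sign patterns, of centered averages of bounded independent variables. The same holds for $\sum_Q|\hat p(Q)-P_X(Q)|$. Fix $u\in(0,1)$. For large $n$, all these sums are at most $u$ except with probability $e^{-cn}$, where $c>0$ depends only on $(u,B,K)$.

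The average of $g(\cdot,a)$ on $Q$ is $Z_1/Z_0$, where $Z_0=P_X(Q)$. Since $\hat g\hat Z_0=\hat Z_1$,

$$Z_0\,|\hat g-Z_1/Z_0|\le B|\hat Z_0-Z_0|+|\hat Z_1-Z_1|.$$

Second moments obey the analogous bound. Cell averages converge in $L_1(P_X)$ by martingale convergence. Hence $\|\hat g-g\|_1$ and $\|\hat v-v\|_1$ are $O(u)$ for large $n$, with constants depending only on $B$.

Since $\pi\ge s/K$ and the square root is $\tfrac12$-Hölder, the errors in $\hat V$ and $\hat W$ are $O(\sqrt u)$, uniformly in $\pi$. Finally, writing $r_a=\hat g(X,a)-g(X,a)$,

$$\operatorname{Var}(\phi_a-\phi_b)=V_{ab}(\pi)+\mathbb E\Big[\frac{r_a^2}{\pi(X,a)}+\frac{r_b^2}{\pi(X,b)}-(r_a-r_b)^2\Big]\le V_{ab}(\pi)+O(u).$$

Choose $u$ small in terms of $(\epsilon,B,K,s)$. ∎

### A.2.2 Proof of Lemma 1

By Lemma 3, every limit point of $N^n(\lambda)/\log(1/\alpha_n)$ is feasible for $(\mathcal T1)(\lambda)$. Its sum is $\Gamma(\lambda)$, so it equals $2N^*(\lambda)$. Applying Lemma 3 again, for every $\lambda\in\mathrm{Alt}(\mu)$,

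$$\limsup_n\frac{L_n(\mu)}{\log(1/\alpha_n)}\le\|\lambda-\mu\|^2_{N^*(\lambda)}.$$

If $K\ge3$, obtain $\lambda$ by lowering the best arm $a^*$ of $\mu$ by $t$. As $t\to\infty$, $\Delta_{\min}(\lambda)$ is eventually constant. Lemma 5(a,b) then gives $1/N^*_{a^*}(\lambda)=(t-\Delta_{\min}(\mu))^2-O(1)$, so the right side tends to 1.

If $K=2$, also raise the other arm by $t$. The right side is then $4t^2/(2t-\Delta_{\min}(\mu))^2$, which tends to 1.

Since $L_n(\mu)\ge\log(1/\alpha_n)$, we obtain $L_n(\mu)/\log(1/\alpha_n)\to1$ in both cases. ∎

### A.2.3 Proof of Theorem 1

**Necessity.** Suppose that $R\le C$. For each instance, $\mathbb E[\tau_n]$ is finite for large $n$. By Lemma 3 and consistency, each $L_n(\mu)$ is then eventually finite and tends to infinity. Moreover, for $\mu\in\mathrm{Alt}(\lambda)$,

$$(1-o(1))L_n(\mu)\le\tfrac12\|\lambda-\mu\|^2_{N^n(\lambda)},\qquad|N^n(\lambda)|\le(C(\lambda)+o(1))L_n(\lambda).\tag{2}$$

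Thus $\limsup_nL_n(\mu)/L_n(\lambda)<\infty$ whenever the best arms differ. By passing through a third instance, this holds for all pairs.

Fix $\mu^0\in\Theta$ and a nonprincipal ultrafilter on $\mathbb N$, along which every eventually bounded sequence converges. Along it, define

$$\psi(\mu)=\lim_n\frac{L_n(\mu)}{L_n(\mu^0)}\in(0,\infty),\qquad N(\lambda)=\lim_n\frac{N^n(\lambda)}{L_n(\mu^0)}.$$

By (2), $N(\lambda)$ is feasible for $(\mathcal T\psi)(\lambda)$ and $|N(\lambda)|\le C(\lambda)\psi(\lambda)$.

**Sufficiency.** The infimum defining $\mathcal T\psi$ is finite, and it is attained because the feasible set is closed. Write $\operatorname{dist}_N(\lambda)=\inf_{\mu\in\mathrm{Alt}(\lambda)}\|\lambda-\mu\|_N$.

We first show that $\mathcal T\psi$ is upper semicontinuous. Take a nearly optimal feasible $N$ at $\lambda$ with positive coordinates, so that $\operatorname{dist}_N(\lambda)>0$. For $\lambda'$ near $\lambda$ and every $\mu\in\mathrm{Alt}(\lambda')=\mathrm{Alt}(\lambda)$,

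$$\|\lambda'-\mu\|_N\ge\Big(1-\frac{\|\lambda'-\lambda\|_N}{\operatorname{dist}_N(\lambda)}\Big)\|\lambda-\mu\|_N.$$

So $(1+o(1))N$ is feasible at $\lambda'$ as $\lambda'\to\lambda$.

Let $\eta=n^{-1/10}$. We apply Lemma 4 to the following round.

1. Pull each arm $\lceil\sqrt n\rceil$ times, and round the empirical means to a point $\hat\lambda\in n^{-1}\mathbb Z^K$. Abandon the round if $\hat\lambda\notin\Theta$ or $(\mathcal T\psi)(\hat\lambda)>n$.
2. Let $N$ attain $(\mathcal T\psi)(\hat\lambda)$. Draw $\tilde N_a=\lceil n(N_a+\eta)\rceil$ fresh samples from each arm $a$, with mean vector $\bar Y$.
3. Accept the best arm of $\hat\lambda$ if $\|\bar Y-\hat\lambda\|_{\tilde N}\le\eta\operatorname{dist}_{\tilde N}(\hat\lambda)$.

The grid is countable, so no measurability of $\psi$ is needed. Let $\mu$ be the true instance.

The point $\hat\lambda$ leaves any fixed neighborhood of $\mu$ with probability $e^{-\Omega(\sqrt n)}$, and a round has length $O(n^2)$. By upper semicontinuity, its expected length is at most $((\mathcal T\psi)(\mu)+o(1))n$.

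The statistic in step 3 is $O_P(n^{1/4})$. With probability tending to one, the threshold is at least a constant times $\eta\sqrt{n\eta}=n^{7/20}$. Hence the acceptance probability tends to one.

If a wrong arm is accepted, then $\mu\in\mathrm{Alt}(\hat\lambda)$, so

$$\|\bar Y-\mu\|_{\tilde N}^2\ge(1-\eta)^2\|\hat\lambda-\mu\|_{\tilde N}^2\ge2(1-\eta)^2n\psi(\mu).$$

Given $\hat\lambda$, the left side is $\chi^2_K$. This event therefore has probability at most $e^{-(\psi(\mu)-o(1))n}$. Lemma 4 gives consistency and $R\le\mathcal T\psi/\psi\le C$. ∎

### A.2.4 Proof of Lemma 2

**Part (i).** The weighted AM–GM inequality gives

$$\Delta_b+x\ge\Big(\frac{\Delta_b}{1-\gamma}\Big)^{1-\gamma}\Big(\frac x\gamma\Big)^\gamma,$$

so $(\Delta_b+x)^2\ge k_\gamma\Delta_b^{2-2\gamma}x^{2\gamma}$. The left side of (i) is thus at least $\omega_b^\gamma(x/\Delta_b)^{2\gamma}$, which equals the right side.

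**Part (ii).** We first show that $1/V_{ab}$ is concave. Let $\pi=\sum_iw_i\pi^i$ be a mixture, and let $u$ be any probability vector. By Cauchy–Schwarz, $1/\pi\le\sum_iu_i^2/(w_i\pi^i)$ pointwise and $1\le\sum_iu_i^2/w_i$. Hence $V_{ab}(\pi)\le\sum_iu_i^2V_{ab}(\pi^i)/w_i$. Taking $u_i\propto w_i/V_{ab}(\pi^i)$ gives $1/V_{ab}(\pi)\ge\sum_iw_i/V_{ab}(\pi^i)$.

Let $\pi^0$ attain $\Gamma$ and let $\pi^b$ attain $W_{a^*b}$, each within a factor $1+\epsilon$. Set

$$\pi=(1-\gamma)\pi^0+\frac\gamma{K-1}\sum_{b\ne a^*}\pi^b.$$

By concavity and AM–GM, for every $b\ne a^*$,

$$(1+\epsilon)\frac{\Delta_b^2}{2V_{a^*b}(\pi)}\ge\frac{1-\gamma}\Gamma+\frac{\gamma\,\omega_b}{K-1}\ge\Gamma^{-(1-\gamma)}\Big(\frac{\omega_b}{K-1}\Big)^\gamma.$$

Therefore $\inf_\pi\ell(\pi)\le\Gamma^{1-\gamma}(K-1)^\gamma/k_\gamma$. Substituting the value of $\gamma$ gives $k_\gamma=G_K(K-1)^\gamma$. Since $\Gamma^{-\gamma}\le\omega^\gamma$, the claim follows. ∎

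### A.2.5 Proof of Theorem 2

We verify the conditions of Lemma 4 at a fixed $P\in\mathcal P(B,v_0)$.

**Length of a round.** Replacing $\pi$ by $(1-s)\pi+s/K$ inflates $V_{ab}$ by a factor of at most $1/(1-s)$. By Lemma 2(ii),

$$\ell_s:=\inf_{\pi\in\Pi_s}\ell(\pi)\le\frac{\omega^\gamma\Gamma}{(1-s)G_K}.$$

For $\pi\in\Pi_s$, its cell averages $\pi_n$ lie in $\Pi_s$, and $\ell(\pi_n)\to\ell(\pi)$ by martingale and dominated convergence. Lemma 6 then shows that, for every $\zeta>0$, we have $\hat\ell(\hat\pi)\le\ell_s+\zeta$ outside an event of exponentially small probability. A round always has length $O(n^2)$. Its expected length is thus at most $(1+\ell_s+o(1))n$.

**Acceptance.** With probability tending to one, the round is not abandoned, $\hat a=a^*$, and $\hat\ell(\hat\pi)$ exceeds a positive constant. The scores are bounded and conditionally unbiased. Hence both $\bar\phi$ and $\hat\mu$ equal $\mu+O_P(n^{-1/2})$, and the round accepts with probability tending to one.

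A wrong acceptance requires $\hat a\ne a^*$, which has exponentially small probability by Hoeffding's inequality. Lemma 4 already gives consistency and $R(P)<\infty$.

**Error exponent.** Fix a small $\epsilon<v_0$. Below, $O(\epsilon)$ hides constants depending only on $(B,v_0,K,s)$.

Condition on burn-in data in $F_\epsilon$ for which the round continues with $\hat a=a\ne a^*$. Put $u=\hat\mu_a-\hat\mu_{a^*}>0$ and $x=\Delta_a$. Then $u+x\le2\epsilon$. Write $\hat V=\hat V_{aa^*}(\hat\pi)$ and $\hat W=\hat W_{aa^*}$. We have $\hat V\ge\hat W\ge2v_0-\epsilon\ge v_0$.

The variables $\phi_a-\phi_{a^*}$ are independent, with mean $-x$ and variance at most $\hat V+\epsilon$. They lie within $6BK/s$ of their mean. Acceptance requires their average to exceed its mean by at least $(1-n^{-1/4})(u+x)$. By Bernstein's inequality and $u+x\le2\epsilon$, this has probability at most

$$\exp\Big(-(1-O(\epsilon)-o(1))\,\frac{n_1(u+x)^2}{2\hat V}\Big).$$

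Lemma 2(i) is algebraic, so it applies to the estimated quantities, with $u$ as the gap. It gives

$$\frac{n_1(u+x)^2}{2\hat V}\ge n\Big(\frac{x^2}{2\hat W}\Big)^\gamma\ge(1-O(\epsilon))\,n\,\omega_a^\gamma\ge(1-O(\epsilon))\,n\,\omega^\gamma.$$

A round therefore accepts a wrong arm with probability at most

$$e^{-c_\epsilon n}+e^{-(1-O(\epsilon)-o(1))n\omega^\gamma}.$$

**Conclusion.** If $\Delta_{\min}\le\delta$, then $\omega\le\delta^2/(4v_0)$. For $\delta$ small enough, independently of $P$, we have $\omega^\gamma\le c_\epsilon$. Lemma 4 and $\Gamma\ge1/\omega$ now give

$$\frac{R(P)}{\Gamma(P)}\le(1+O(\epsilon))\,\frac{1+\ell_s}{\omega^\gamma\Gamma}\le(1+O(\epsilon))\Big(\omega^{1-\gamma}+\frac1{(1-s)G_K}\Big).$$

Let $\delta\to0$ and then $\epsilon\to0$. ∎

### A.2.6 Proof of Theorem 3

By Theorem 1, after halving $N$, a gain $c$ is achievable exactly when some $\psi>0$ has the following property. For every $\lambda\in\Theta$, there is an $N$ such that

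$$\|\lambda-\mu\|_N^2\ge\psi(\mu)\ \text{ for all }\mu\in\mathrm{Alt}(\lambda),\qquad|N|\le T(\lambda)\psi(\lambda)/c.\tag{3}$$

#### Part (i)

Take $\psi=\omega^\gamma=(\Delta_{\min}^2/8)^\gamma$. At $\lambda$ with best arm 1, let $N=\ell(\pi)\pi/2$. Suppose that $\mu$ has best arm $b\ne1$, and let $x=\mu_b-\mu_1$. By Lemma 2(i),

$$\|\lambda-\mu\|_N^2\ge\frac{(\Delta_b+x)^2}{1/N_1+1/N_b}\ge(x^2/8)^\gamma\ge\psi(\mu).$$

Minimizing over $\pi$ and using Lemma 2(ii) gives $c_K\ge G_K$.

Conversely, let $\lambda=(1,0,-t,\dots,-t)$ and $\mu=(0,1,-t,\dots,-t)$. By (3), $\psi(\mu)\le T(\lambda)\psi(\lambda)/c$, and the same holds with the two instances exchanged. Multiplying the two bounds gives $c\le T(\lambda)$, which tends to 4 as $t\to\infty$.

#### Part (ii): Lower bound on $c_K$

By part (i), we may assume $K\ge3$. For an instance in $\Theta$, define the shares $h_b=\Delta_b^{-2}/H$ of its suboptimal arms. Let $p=\max_bh_b$ and $z=p/(1-p)$. With $\epsilon=1/800$ and $\kappa=8\epsilon=1/100$, set

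$$\psi=\min\big\{1-\epsilon p^{1+\beta},\ 4/\sqrt z\big\}.$$

We verify (3) with $1/c=1-\epsilon K^{-\beta}$. Fix $\lambda$ with best arm 1. Quantities without an argument refer to $\lambda$, and we write $\delta=\mu-\lambda$.

**Case 1: $z\le16$.** Let $\theta_b=1-\kappa h_b^\beta$, and take $N_1=N_1^*$ and $N_b=\theta_bN_b^*$.

Put $S=\sum_bh_b^{1+\beta}$. Then $S\ge K^{-\beta}$ by Jensen's inequality, and $\psi(\lambda)=1-\epsilon p^{1+\beta}\ge1-\epsilon S$. By Lemma 5(b),

$$|N|\le T-\kappa HS\le T(1-2\epsilon S)\le T(1-\epsilon S)^2\le T\psi(\lambda)(1-\epsilon K^{-\beta}).$$

For feasibility, suppose that some $\mu$ with best arm $b\ne1$ has $\|\delta\|_N^2<\psi(\mu)$. Write $\mu_b-\mu_1=r\Delta_b$ with $r>0$. Let $\bar\delta=(N_1\delta_1+N_b\delta_b)/(N_1+N_b)$. Since $N_1N_b/(N_1+N_b)\ge\theta_b/\Delta_b^2$,

$$\theta_b(1+r)^2+(N_1+N_b)\bar\delta^2+\sum_{j\ne1,b}N_j\delta_j^2\le\|\delta\|_N^2<\psi(\mu)\le1.\tag{4}$$

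Using $\theta_j\ge1-\kappa\ge1/2$ and Lemma 5(b), we deduce

$$r\le\kappa h_b^\beta,\qquad|\bar\delta|\le\sqrt{\kappa/2}\,\Delta_{\min},\qquad|\delta_j|\le\sqrt{2\kappa}\,\Delta_j\quad(j\ne1,b).$$

The value $\mu_b$ exceeds the $(N_1,N_b)$-weighted mean of $\mu_1$ and $\mu_b$. That mean is at least $m_b+\bar\delta$, because $N_b\le N_b^*$. By Lemma 5(c), for $j\ne1,b$,

$$\mu_b-\mu_j\ge\Big(\tfrac12-\sqrt{\kappa/2}-\sqrt{2\kappa}\Big)\Delta_j\ge\Delta_j/4.$$

Comparing the share of arm 1 under $\mu$ with the remaining shares gives

$$z(\mu)\ge\frac{(r\Delta_b)^{-2}}{16H}=\frac{h_b}{16r^2}\ge\frac{h_b^{1-2\beta}}{16\kappa^2}.$$

If $z(\mu)\ge64$, then $\psi(\mu)\le1/2\le\theta_b$. Otherwise, $p(\mu)\ge z(\mu)/65\ge8h_b^{1-2\beta}$. Since $(1-2\beta)(1+\beta)=\beta$, we then have $\psi(\mu)\le1-8\epsilon h_b^\beta=\theta_b$. Both possibilities contradict (4).

**Case 2: $z>16$.** Let arm 2 be the runner-up. Put $\Delta=\Delta_2$, $H'=\sum_{j\ge3}\Delta_j^{-2}$, and $w=4/\sqrt z=4\Delta\sqrt{H'}<1$. Take $N_1=N_2=w/\Delta^2$ and $N_j=16/\Delta_j^2$ for $j\ge3$.

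Since $T\ge4/\Delta^2$ and $\psi(\lambda)\ge(1-\epsilon)w$,

$$|N|=\frac{2w+w^2}{\Delta^2}\le\frac34wT\le(1-\epsilon)T\psi(\lambda).$$

Suppose that $\|\delta\|_N^2<\psi(\mu)\le1$ for some $\mu\in\mathrm{Alt}(\lambda)$. For every $j\ge3$, we then have $|\delta_j|<\Delta_j/4$ and $|\delta_1|<\Delta/\sqrt w\le\Delta/w\le\Delta_j/4$. Hence $\mu_1-\mu_j>\Delta_j/2$.

It follows that $\mu$ has best arm 2 and runner-up 1. Writing $\mu_2-\mu_1=r\Delta$,

$$\psi(\mu)\le\frac4{\sqrt{z(\mu)}}\le4r\Delta\sqrt{4H'}=2rw\le\frac w2(1+r)^2\le\|\delta\|_N^2,$$

which is a contradiction. Together, the two cases give $c_K\ge1/(1-\epsilon K^{-\beta})\ge1+K^{-\beta}/800$.

#### Part (ii): Upper bound on $c_K$

By part (i), we may assume $K\ge9$. Suppose that (3) holds with $c\ge1$.

**Step 1: A one-step inequality.** Let $\lambda$ have best arm $a$, and use the notation of Lemma 5 with $a$ in place of 1. For $b\ne a$ and any $x_b>0$, obtain $\lambda^b$ by moving arm $a$ to $m_b$ and arm $b$ to $m_b+x_b$. By Lemma 5(c), $\lambda^b$ has best arm $b$, runner-up $a$, and smallest gap $x_b$.

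With $N$ as in (3),

$$\psi(\lambda^b)\le N_a(\lambda_a-m_b)^2+N_b(d_b+x_b)^2.$$

Divide by $(d_b+x_b)^2$ and sum over $b$. By Lemma 5(d), the right sides sum to at most $|N|$, and $q_b=d_b^{-2}/T$ defines a probability vector. Hence

$$c\sum_bq_b(1+x_b/d_b)^{-2}\psi(\lambda^b)\le\psi(\lambda).$$

Taking logarithms and applying Jensen's inequality,

$$\log c\le\log\psi(\lambda)-\sum_bq_b\log\psi(\lambda^b)+2\sum_bq_b\frac{x_b}{d_b}.\tag{5}$$

**Step 2: A Markov chain of instances.** Let $\lambda^{(0)}$ be a standard basis vector with the smallest value of $\psi$. From a state $\lambda$, move to $\lambda^b$ with probability $q_b$. The overshoots are defined by

$$D=\max_j\lambda_j,\qquad y_b=\frac{\sqrt K\,\Delta_b}D,\qquad\xi_b=\frac{18\,y_b^{1-2\beta}}{\sqrt K},\qquad x_b=\xi_bD.$$

Run the chain for $J=\lfloor K/2\rfloor-1\ge K/4$ steps. All coordinates stay nonnegative, and at least $K/2$ of them stay at zero. Thus $T\ge H\ge K/(2D^2)$. By Lemma 5(c),

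$$q_b\le8y_b^{-2},\qquad x_b/d_b\le36\,y_b^{-2\beta}.$$

Put $\nu=2+2\beta\in(2,3)$ and $\Phi(\lambda)=\sum_{b\ne a}y_b^{-\nu}$. Because $\nu(1-2\beta)=2\beta$,

$$\sum_bq_b\frac{x_b}{d_b}\le288\,\Phi(\lambda),\qquad\sum_bq_b(\sqrt K\xi_b)^{-\nu}\le8\cdot18^{-\nu}\,\Phi(\lambda).\tag{6}$$

**Step 3: Former best arms stay separated.** Let $D_t$ be the largest coordinate of $\lambda^{(t)}$. Let $M_j$ and $\xi^{(j)}$ be the values of $m_b$ and $\xi_b$ used in step $j$, so that $D_j=M_j+\xi^{(j)}D_{j-1}$. By Lemma 5(c), $M_1\ge1/2$, $M_j<D_{j-1}$, and

$$M_{j+1}\ge M_j+\tfrac12\xi^{(j)}D_{j-1}\ge M_j\big(1+\tfrac12\xi^{(j)}\big).$$

Also $D_t\ge M_t(1+\xi^{(t)})$. For $1\le i\le t$, put $\sigma_{i,t}=\sum_{j=i}^t\xi^{(j)}$. We obtain $D_t\ge M_i(1+\sigma_{i,t}/2)$, and therefore

$$1-M_i/D_t\ge\tfrac13\min(1,\sigma_{i,t}).\tag{7}$$

At time $t$, each suboptimal arm lies either at zero or at $M_i$, where $i$ is the last step at which it ceased to be best. Different arms have different indices $i$. Since $K^{1-\nu/2}=K^{-\beta}$, (7) gives

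$$\Phi(\lambda^{(t)})\le3^\nu\Big(K^{-\beta}+\sum_{i=1}^t(\sqrt K\sigma_{i,t})^{-\nu}\Big).$$

For a window of length $k=t-i+1$, convexity gives $\sigma_{i,t}^{-\nu}\le k^{-\nu-1}\sum_{j=i}^t(\xi^{(j)})^{-\nu}$. Each $j$ lies in at most $k$ windows of length $k$, and $\sum_kk^{-\nu}<2$. Consequently,

$$\sum_{t=0}^{J-1}\Phi(\lambda^{(t)})\le3^\nu\Big(JK^{-\beta}+2\sum_{j=1}^J(\sqrt K\xi^{(j)})^{-\nu}\Big).$$

Let $U$ be the expectation of the left side. It is finite because the chain has finitely many paths. By the second bound in (6),

$$U\le27JK^{-\beta}+16\cdot6^{-\nu}U\le27JK^{-\beta}+U/2.$$

Hence $U\le54JK^{-\beta}$.

**Step 4: Returning to the start.** Every $y_b$ is at least 1 along the chain. This holds initially. If it holds before a step, that step has $\sqrt K\xi_b\ge18$. By (7) with $i=t$, the smallest $y_b$ after the step is then at least $\min(\sqrt K,18)/3\ge1$.

Thus $T(\lambda^{(J)})\le4H(\lambda^{(J)})\le4K^2/D_J^2$. Also $D_J\ge M_1\ge1/2$. Choose a basis vector $e\in\mathrm{Alt}(\lambda^{(J)})$. By the choice of $\lambda^{(0)}$ and by (3),

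$$\psi(\lambda^{(0)})\le\psi(e)\le\max(1,D_J)^2\,T(\lambda^{(J)})\,\psi(\lambda^{(J)})\le16K^2\,\psi(\lambda^{(J)}).$$

Now take expectations in (5) and sum over the $J$ steps. The $\log\psi$ terms telescope, and the first bound in (6) gives

$$J\log c\le\log(16K^2)+576\,U.$$

Therefore $\log c\le4\log(16K^2)/K+576\cdot54\,K^{-\beta}=O(K^{-\beta})$. Since $1\le c\le4$, we have $c-1\le3\log c$, which completes the proof. ∎

### A.2.7 Proof of Theorem 4

Suppose that the left side of (1) is at most $1/c$ for some $c>0$. For $\mu\in\Theta$ and large integers $j$, let $P^j_\mu$ have $\pm1$-valued arms with means $\mu/j$, independent of a fixed context distribution. The contexts then act as internal randomization, so Lemma 3 applies.

For large $j$, we have $P^j_\mu\in\mathcal P(1,1/2)$. As $j\to\infty$, its smallest gap tends to zero, and

$$j^{-2}\,\Gamma(P^j_\mu)\to\Gamma(\mu),\qquad j^2\,\mathrm{KL}(P^j_{\lambda,a},P^j_{\mu,a})\to\tfrac12(\lambda_a-\mu_a)^2.$$

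In particular, $\limsup_jj^{-2}R(P^j_\lambda)\le\Gamma(\lambda)/c$. As in the necessity proof of Theorem 1, Lemma 3 shows that $\limsup_nL_n(P^j_\mu)/L_n(P^j_\lambda)$ is bounded for each pair $\lambda,\mu$, uniformly over large $j$.

Taking ultrafilter limits first in $n$ and then in $j$, define

$$\psi(\mu)=\lim_j\lim_n\frac{L_n(P^j_\mu)}{L_n(P^j_{\mu^0})}\in(0,\infty),\qquad N(\lambda)=\lim_j\lim_n\frac{N^n(P^j_\lambda)}{j^2\,L_n(P^j_{\mu^0})}.$$

By Lemma 3, $\frac12\|\lambda-\mu\|^2_{N(\lambda)}\ge\psi(\mu)$ for all $\mu\in\mathrm{Alt}(\lambda)$. The bound on $R$ gives $|N(\lambda)|\le\Gamma(\lambda)\psi(\lambda)/c$. Hence $\mathcal T\psi\le\Gamma\psi/c$, and Theorem 1 implies $c\le c_K$. ∎
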